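# A Short Proof of the Quantum Realization Theorem for Classical Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Nurdin, Zhang and James showed that a classical linear stochastic system $(A,B,C,D)$, with separate inputs in its state and output equations, has a stable quantum realization if $A$ is Hurwitz, $(-A,B)$ is stabilizable and $D$ has full row rank. This paper gives a short proof of their theorem, with all the free parameters of their construction. Physical realizability is expressed as the symmetry of one matrix. Half of the columns of that matrix vanish, and the construction is read off from the other half. For realizations that keep the given state space matrices, the same argument shows that the assumptions are necessary and that the construction is exhaustive. An application to systems with a shared input is also given.

*Key words:* Classical linear stochastic system; Quantum linear stochastic system; Physical realizability; Commutative subsystem.

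## 1 Introduction and Motivation

In measurement feedback, a classical controller must keep pace with a quantum plant, which makes it attractive to build the controller from quantum hardware. For this, each classical variable needs a conjugate partner whose dynamics preserve the commutation relations. For example, the system

$$
d\xi=-\xi\,dt+dv_1,\qquad dy=\xi\,dt+dv_2 \tag{1}
$$

becomes a stable quantum system when the equations

$$
d\theta=-\theta\,dt+2\,du_1-du_2,\qquad dy'=du_2 \tag{2}
$$

are adjoined. This example is from Wang, Nurdin, Zhang and James [1], whose Theorem 1 constructs a family of such realizations for every system satisfying Assumption 1 below.

The representation of classical dynamics by commuting operators goes back to Koopman [2]; see also [3] and [4]. The triangular augmentation of a linear stochastic system is due to James, Nurdin and Petersen [5], and was developed for mixed quantum-classical systems in [6]. Optical implementation is treated in [7]. We know of no later proof of the theorem of [1]. The proof given there states that the construction follows from three physical realizability conditions, leaves that calculation to the reader, and checks the transfer function by inverting a block matrix.

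The aim of this paper is a complete proof in which one displayed matrix does the work. The idea is to write the commutation matrix as $J=E-E^T$ and to compute with $E$ alone. The three conditions then say that a single matrix $K$ is symmetric. The classical variables give zero columns of $K$, so the corresponding rows must vanish too. The splitting of $J$ is a standard device: it is the matrix version of obtaining the symplectic form from the canonical one-form [8]. When there are no state variables, our argument reduces to the familiar test for a block triangular matrix to be symplectic. The stability argument is the one in [1].

Section 2 fixes the two classes of systems. Section 3 states and proves the theorem, with its converse and an example. Section 4 applies the method to systems with a shared input, and Section 5 concludes.

*Notation.* All system matrices are real. We write

$$
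E=\begin{bmatrix}0&I\\0&0\end{bmatrix},\qquad
J=E-E^T=\begin{bmatrix}0&I\\-I&0\end{bmatrix},
$$

with square blocks whose size is determined by the context. A square matrix is *Hurwitz* if all its eigenvalues have negative real part. A pair $(M,N)$ is *stabilizable* if $M-NL$ is Hurwitz for some $L$.

## 2 Preliminaries

### 2.1 Classical linear systems

The classical systems of [1] have the form

$$
d\xi=A\xi\,dt+B\,dv_1,\qquad dy=C\xi\,dt+D\,dv_2, \tag{3}
$$

where $\xi$, $y$ and the independent inputs $v_1$, $v_2$ have lengths $n$, $n_y$, $n_{v_1}$, $n_{v_2}$. The transfer function from $v=(v_1,v_2)$ to $y$ is

$$
\Xi_C(s)=\begin{bmatrix}C(sI-A)^{-1}B& D\end{bmatrix}.
$$

### 2.2 Quantum linear stochastic systems

A quantum linear stochastic system is given by

$$
dx=\tilde Ax\,dt+\tilde B\,dw,\qquad dz=\tilde Cx\,dt+\tilde D\,dw. \tag{4}
$$

Each of $x$, $w$, $z$ lists position quadratures followed by the conjugate momentum quadratures, with $[x_j(0),x_k(0)]=2iJ_{jk}$ and $dw\,dw^T=(I+iJ)\,dt$. The transfer function is $\Xi_Q(s)=\tilde C(sI-\tilde A)^{-1}\tilde B+\tilde D$. The system is *stable* if $\tilde A$ is Hurwitz. As in [1], it is *physically realizable* if

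$$
\tilde AJ+J\tilde A^T+\tilde BJ\tilde B^T=0,\qquad
J\tilde C^T+\tilde BJ\tilde D^T=0,\qquad
\tilde DJ\tilde D^T-J=0. \tag{5}
$$

See [5] and [9] for the physical meaning of these conditions.

## 3 Quantum Physical Realization

We first recall the definition and the assumptions of [1].

**Definition 1.** The quantum system (4) *realizes* the classical system (3) if the following hold.

1. Its variables are $x=(\xi,\theta)$, $w=(v_1,v_2,u_1,u_2)$ and $z=(y,y')$, where $\theta,u_1,u_2,y'$ have the same lengths as $\xi,v_1,v_2,y$.
2. $\Xi_C(s)=M_o\Xi_Q(s)M_i$, where $M_o=[\,I\ \ 0\,]$ selects $y$ and $M_i=[\,I\ \ 0\,]^T$ selects $v$.
3. It is physically realizable, and its matrices, partitioned like the variables, have the form

$$
\begin{aligned}
\tilde A&=\begin{bmatrix}A_0&0\\A_1&A_2\end{bmatrix},&
\tilde B&=\left[\begin{array}{cc|cc}B_0&0&0&0\\B_1&B_2&B_3&B_4\end{array}\right],\\
\tilde C&=\begin{bmatrix}C_0&0\\C_1&C_2\end{bmatrix},&
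\tilde D&=\left[\begin{array}{cc|cc}0&D_0&0&0\\D_1&D_2&D_3&D_4\end{array}\right].
\end{aligned} \tag{6}
$$

**Assumption 1.** $A$ is Hurwitz, $(-A,B)$ is stabilizable, and $D$ has full row rank.

**Theorem 1** ([1, Theorem 1]). *Let Assumption 1 hold. Then the following steps can be carried out, and every outcome is a stable quantum system that realizes (3).*

1. *Set $(A_0,B_0,C_0,D_0)=(A,B,C,D)$.*

2. *Choose $B_1$ and $B_2$ freely.*

3. *Choose $B_3$ so that the following matrix is Hurwitz:*
$$
A_2=-A^T-B_3B^T. \tag{7}
$$

4. *For any $N_1,N_2$ of the appropriate sizes with $DN_1=0$ and $DN_2=0$, set*
$$
B_4=-C^T(DD^T)^{-1}D+N_1^T,\qquad D_4=(DD^T)^{-1}D+N_2^T. \tag{8}
$$

5. *Choose any $D_1,D_2,D_3$ with*
$$
D_1D_3^T+D_2D_4^T-D_3D_1^T-D_4D_2^T=0. \tag{9}
$$

6. *For any symmetric $n\times n$ matrix $S$, set*
$$
C_2=-D_3B^T, \tag{10}
$$
$$
C_1=D_3B_1^T+D_4B_2^T-D_1B_3^T-D_2B_4^T, \tag{11}
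$$
$$
A_1=S+\tfrac12\left(B_3B_1^T+B_4B_2^T-B_1B_3^T-B_2B_4^T\right). \tag{12}
$$

**Proof.** Put

$$
K=\begin{bmatrix}
\tilde AE+E\tilde A^T+\tilde BE\tilde B^T&\ E\tilde C^T+\tilde BE\tilde D^T\\
\tilde CE+\tilde DE\tilde B^T&\ \tilde DE\tilde D^T-E
\end{bmatrix}. \tag{13}
$$

Transposing $K$ replaces $E$ by $E^T$ in this formula, so $K-K^T$ is (13) with $J$ in place of $E$. Hence *(5) holds if and only if $K$ is symmetric.*

A product $MEN^T$ is the left half of $M$ times the transpose of the right half of $N$. So (6) and Step 1 give

$$
K=\begin{bmatrix}
0&A+A_2^T+BB_3^T&0&C_2^T+BD_3^T\\
0&A_1+B_1B_3^T+B_2B_4^T&0&B_1D_3^T+B_2D_4^T\\
0&C+DB_4^T&0&DD_4^T-I\\
0&C_1+D_1B_3^T+D_2B_4^T&0&D_1D_3^T+D_2D_4^T
\end{bmatrix}. \tag{14}
$$

Call these blocks $K_{jk}$. The matrix is symmetric exactly when the following three things hold.

- The first row vanishes. This is (7) and (10).
- The third row vanishes. This is (8), because $D^T(DD^T)^{-1}$ is a right inverse of $D$.
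- $K_{44}=K_{44}^T$, $K_{42}=K_{24}^T$ and $K_{22}=K_{22}^T$. These are (9), (11) and (12), with $S$ the symmetric part of $A_1$.

Step 3 is possible because $A_2^T=-A-BB_3^T$ and $(-A,B)$ is stabilizable. Step 4 is possible because $D$ has full row rank, and Step 5 admits $D_1=0$, $D_2=0$, $D_3=0$. The triangular matrix $\tilde A$ is Hurwitz because $A$ and $A_2$ are. Finally, the equations for $\xi$ and $y$ in (4) are exactly (3). So the transfer function from $v$ to $y$, which is $M_o\Xi_QM_i$, equals $\Xi_C$. $\square$

Since the argument consists of equivalences, it also yields a converse.

**Corollary 1.** *Suppose that (3) has a stable realization with $(A_0,B_0,C_0,D_0)=(A,B,C,D)$. Then Assumption 1 holds, and the realization is an outcome of Steps 1–6.*

**Proof.** The symmetry criterion and (14) did not use Assumption 1. From $K_{34}=0$ we get $DD_4^T=I$, so $D$ has full row rank. From stability and $K_{12}=0$, both $A$ and $A_2^T=-A-BB_3^T$ are Hurwitz. Thus Assumption 1 holds, and the symmetry of $K$ gives (7)–(12) as above. $\square$

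**Remark 1.** A direct check of (5) involves twelve block equations, of which three are trivial and two are transposes of others. Moreover, each product through $J$ is a difference of two products. Passing to $E$ removes these differences and repetitions, so that each formula of the theorem appears once in (14). No resolvent of $\tilde A$ is needed.

**Example 1.** For system (1) we have $A=-1$ and $B=C=D=1$. The first and third rows of (14) give

$$
A_2=1-B_3,\qquad C_2=-D_3,\qquad B_4=-1,\qquad D_4=1.
$$

The blocks are scalars, so the only remaining condition is $K_{42}=K_{24}$, that is, $C_1=D_3B_1+B_2-D_1B_3+D_2$. The realization is stable exactly when $B_3>1$. Taking $B_3=2$ and setting the free parameters $A_1,B_1,B_2,D_1,D_2,D_3$ to zero gives (2).

## 4 Application

A measurement feedback controller with direct feedthrough uses the same signal in its state and output equations. It has the form

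$$
d\xi=A\xi\,dt+G\,dv,\qquad dy=C\xi\,dt+H\,dv, \tag{15}
$$

of which (3) is the case $G=[\,B\ \ 0\,]$, $H=[\,0\ \ D\,]$. We again give each variable one conjugate partner, add no further fields, and seek a quantum system with

$$
\tilde A=\begin{bmatrix}A&0\\A_1&A_2\end{bmatrix},\quad
\tilde B=\begin{bmatrix}G&0\\G_1&G_2\end{bmatrix},\quad
\tilde C=\begin{bmatrix}C&0\\C_1&C_2\end{bmatrix},\quad
\tilde D=\begin{bmatrix}H&0\\H_1&H_2\end{bmatrix}, \tag{16}
$$

where the four blocks of each matrix have equal size. We use the Hautus test [10]: $(M,N)$ is stabilizable if and only if $[\,M-\lambda I\ \ N\,]$ has full row rank whenever $\operatorname{Re}\lambda\ge0$.

**Theorem 2.** *A stable, physically realizable system of the form (16) exists if and only if $A$ is Hurwitz, $H$ has full row rank, and*

$$
R(s)=\begin{bmatrix}A-sI&G\\C&H\end{bmatrix}
$$

*has full row rank whenever $\operatorname{Re}s\le0$.*

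**Proof.** The first and third block columns of $K$ again vanish. Its first and third block rows vanish if and only if

$$
A_2^T=-(A+GG_2^T),\quad C_2^T=-GH_2^T,\quad C+HG_2^T=0,\quad HH_2^T=I.
$$

The other two rows vanish if $A_1,G_1,C_1,H_1$ are taken to be zero, and this choice does not affect stability. So the required system exists if and only if $A$ is Hurwitz, $H$ has a right inverse $H^+$, and $-(A+GF)$ is Hurwitz for some solution $F=G_2^T$ of $C+HF=0$.

Let the columns of $N$ be a basis, possibly empty, of $\ker H$, and put $\hat A=A-GH^+C$. The solutions are $F=-H^+C+NL$ with $L$ arbitrary, and then $A+GF=\hat A+GNL$. The last condition therefore says that $(-\hat A,GN)$ is stabilizable. By the Hautus test, this means that $[\,\hat A-sI\ \ GN\,]$ has full row rank for $\operatorname{Re}s\le0$. That is the stated condition on $R(s)$, because

$$
R(s)\begin{bmatrix}I&0&0\\-H^+C&N&H^+\end{bmatrix}
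=\begin{bmatrix}\hat A-sI&GN&GH^+\\0&0&I\end{bmatrix}
$$

and the second factor on the left is invertible. $\square$

The rank condition places the invariant zeros of (15) in the open right half-plane. This agrees with the known mirror symmetry between the poles and zeros of linear quantum systems [11], [12].

**Example 2.** For $d\xi=-\xi\,dt+dv$, $dy=c\,\xi\,dt+dv$, we have $\det R(s)=-(s+1+c)$. A stable realization of the form (16) therefore exists exactly when $c<-1$. In particular, none exists for the system obtained from (1) by identifying its two inputs.

## 5 Conclusion

The realization theorem of [1] follows from the symmetry of the single matrix (14). Among realizations that keep the given state space matrices, this symmetry also shows that Assumption 1 is necessary for stability and that the construction of [1] produces every stable realization. For systems with a shared input, it decides when a stable realization of the triangular form (16) exists.
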